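\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tail}{\overline{\Phi}}

\title{Sharp thresholds for online learning of makespan schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly assigns $n$ jobs to $m$ machines, then sees the processing times and pays the makespan. Bampis, Christou, Escoffier and Thang showed that the best static schedule is strongly $NP$-hard to compute on three identical machines. We ask for the smallest $\alpha$ for which vanishing $\alpha$-regret is possible in polynomial time. We determine its growth with $m$, including the leading constant.

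In the first part, we prove lower bounds, assuming that Unique Games is not in $RP$. On related machines whose speeds change over time, $\alpha$ must be at least $(1-o(1))\,m\ln\ln m/\ln m$. On identical machines, no efficient learner improves on the ratio of a uniformly random assignment by more than an additive $o(1)$.

In the second part, we give matching algorithms. Gradient descent on a semidefinite relaxation achieves $(1+o(1))\,m\ln\ln m/\ln m$, even on unrelated machines. The threshold drops to $(1+o(1))\ln m/\ln\ln m$ as soon as each job ranks the machines in a known order that does not change. All these bounds also hold for the offline problem of minimizing the sum of makespans over scenarios.
\end{abstract}

\section{Introduction}

Bampis, Christou, Escoffier and Thang~\cite{BCET} showed that a min-max problem can be easy offline and yet hard to learn online. For min-max vertex cover they located the boundary exactly. Gradient descent has vanishing $2$-regret, and no smaller factor is possible unless Unique Games is in $RP$.

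One of their problems, makespan minimization, differs from the others because its objective is a maximum of \emph{sums}. They proved that its multi-instance version is strongly $NP$-hard on three identical machines, but gave no bound on the achievable factor. Their general reduction does not help here. It uses states with a single non-zero weight, and on such states the makespan is linear.

There are two obvious strategies. On unrelated machines, one can learn to minimize the total load, which is linear and within a factor $m$ of the makespan. On identical machines, one can ignore the past and assign the jobs at random, which loses a factor of about $\ln m/\ln\ln m$. This leads to three questions.
\begin{itemize}
\item $(Q1)$: Can an efficient learner beat the factor $m$ on unrelated machines, and by how much?
\item $(Q2)$: On identical machines, can it do better than not learning at all?
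\item $(Q3)$: Which feature of the machines separates these two regimes?
\end{itemize}

\subsection{The online learning framework}

A \emph{schedule} is a map $\sigma:[n]\to[m]$ from jobs to machines. A \emph{state} is a rational matrix $p\in[0,1]^{m\times n}$ of processing times. The makespan is
\[
C(\sigma,p)=\max_{i\in[m]}\sum_{j:\sigma(j)=i}p_{ij}.
\]
In round $t=1,\dots,T$, the learner picks a schedule $\sigma^t$, possibly at random. It then observes $p^t$ and pays $C(\sigma^t,p^t)$. We consider four environments.
\begin{itemize}
\item \emph{Unrelated machines}: the states are arbitrary.
\item \emph{Related machines}: $p^t_{ij}=p^t_j/s^t_i$, where both sizes and speeds may change over time.
\item \emph{Ranked machines}: each job $j$ comes with an order on the machines, known in advance, along which $p^t_{ij}$ is non-decreasing for every $t$. An example is related machines with fixed speeds.
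\item \emph{Identical machines}: $p^t_{ij}=p^t_j$.
\end{itemize}

\begin{definition}
As in~\cite{BCET}, a learner has \emph{polynomial time vanishing $\alpha$-regret} if it computes $\sigma^t$ in time polynomial in the size of the instance and of the history, and if, for some constant $c<1$ and every sequence of states,
\[
\E\sum_{t=1}^T C(\sigma^t,p^t)\le \alpha\min_\sigma\sum_{t=1}^T C(\sigma,p^t)+\mathrm{poly}(n)\,T^c .
\]
The \emph{threshold} of an environment with $m$ machines is the infimum of the $\alpha$ for which such a learner exists.
\end{definition}

The polynomials may depend on $m$, so our lower bounds hold for each fixed, large enough $m$. Our algorithms are polynomial in $m$ as well. In the \emph{multi-instance version}, the states $p^1,\dots,p^N$ are given and the goal is to minimize $\sum_t C(\sigma,p^t)$.

Throughout, $L=\ln m/\ln\ln m$, and asymptotic notation refers to $m\to\infty$. We write $b_m$ for the expected maximum load when $m$ balls are thrown independently and uniformly into $m$ bins. It is known that $b_m=(1+o(1))L$~\cite{Gonnet}. Finally, $\tail(t)$ is the probability that a standard Gaussian exceeds $t$.

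\subsection{Our contribution}

\begin{theorem}\label{th:main}
Assume that Unique Games is not in $RP$. Then the threshold is
\begin{enumerate}
\item[(i)] $(1+o(1))\,\dfrac{m\ln\ln m}{\ln m}$ on unrelated machines and on related machines;
\item[(ii)] $b_m-o(1)$ on identical machines;
\item[(iii)] $(1+o(1))\,\dfrac{\ln m}{\ln\ln m}$ on ranked machines.
\end{enumerate}
The upper bounds are unconditional and have additive term $\mathrm{poly}(n,m)\sqrt T$. The lower bounds hold even when the states are drawn independently from a known distribution.
\end{theorem}

The assumption is the one made in~\cite{BCET}. By the recent proof of the Unique Games Conjecture~\cite{UGT}, it follows from $NP\ne RP$. We make no other use of that preprint.

Parts (i) and (ii) answer $(Q1)$ and $(Q2)$. The factor that can be gained over $m$ on unrelated machines equals, asymptotically, the factor that must be lost on identical ones. Parts (i) and (iii) answer $(Q3)$. Heterogeneous machines cost nothing extra, to first order, while their order is stable. If the order can change, then varying the speeds is already as hard as the general case.

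Here is an informal reason why $L$ appears in (i). Suppose that each machine has $r$ jobs that are expensive for it, and that each of them lands there with probability $1/m$. A hidden schedule can confine all these landings to one event of probability $r/m$, with never two on the same machine. It then pays $r/m$ per round. An efficient learner can exploit this event only through correlations of size $1/\sqrt r$, which reduce the typical number of landings from $r$ to about $r\,m^{-1/r}$. So the learner must pay $1$ once $r^r$ exceeds $m$. The equation $r^r=m$ is also the one that governs $b_m$.

Section~\ref{sec:hard} proves the lower bounds (Theorems~\ref{th:related} and~\ref{th:identical}). Section~\ref{sec:alg} proves the upper bounds (Theorems~\ref{th:sdp} and~\ref{th:ranked}) and transfers the results to the multi-instance version.

\subsection{Further related works}

Besides~\cite{BCET}, the closest work is by Feuerstein et al.~\cite{Feuerstein}, who studied the sum of makespans over scenarios. For two identical machines, they showed that a random assignment is a $3/2$-approximation and that the ratio $1.0404$ is Unique-Games-hard. We know of no earlier hardness result for this objective that grows with $m$, and of no earlier $o(m)$-approximation on unrelated machines, even offline.

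Neighbouring models behave quite differently. If the jobs have \emph{independent} random sizes, the expected makespan can be approximated within a constant on identical~\cite{KRT} and on unrelated machines~\cite{GKNS}. Minimizing the \emph{maximum} makespan over scenarios is vector scheduling~\cite{CK}. Even-Dar et al.~\cite{EKMM} study regret when the maximum over machines is taken after summing over time. Chen, Hatano and Takimoto~\cite{CHT} consider online learning for maximum tardiness on one machine.

Two general results are relevant. Kakade, Kalai and Ligett~\cite{KKL} turn approximation algorithms into learners, but need linear losses. Raghavendra~\cite{Rag} shows that semidefinite programming is optimal for constraint problems of bounded arity. His theorem does not give the value of the ratio, and the makespan has unbounded arity.

We borrow several techniques. The reduction follows Khot et al.~\cite{KKMO}, and its analysis rests on Mossel's Gaussian bound~\cite{Mossel}. Tests with logarithmically small correlation appear in~\cite{MNT}. Our test for identical machines is close to the use of weakly correlated colours for rainbow colouring in~\cite{BGL}. Rounding by Gaussian thresholds goes back to~\cite{KMS,CMM}, and our algorithm for ranked machines uses the filtering of Lin and Vitter~\cite{LV}.

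\section{Hardness of online learning for the makespan}\label{sec:hard}

\subsection{General reduction}

An instance of Unique Games~\cite{Khot} is a bipartite multigraph with sides $U,V$ and a permutation $\pi_e$ of $[R]$ for each edge $e=(u,v)$. A labeling $\Lambda:U\cup V\to[R]$ satisfies $e$ if $\pi_e(\Lambda(v))=\Lambda(u)$. The \emph{value} is the largest fraction of edges that one labeling satisfies. Our assumption is that for every $\zeta>0$ there is an $R$ for which distinguishing value at least $1-\zeta$ from value at most $\zeta$ is not in $RP$.

Let $S\subseteq[m]$ be non-empty and give $S^R$ the uniform measure. For $f:S^R\to[0,1]$, the influence $\Inf_h(f)$ is the expected variance of $f$ in coordinate $h$ when the other coordinates are fixed. Let $\mathsf Nf(y)$ be the mean of $f$ after each coordinate of $y$ is resampled independently with probability $m^{-4}$. We call $f$ \emph{$\theta$-regular} if $\Inf_h(\mathsf Nf)\le\theta$ for all $h$. We use two standard facts~\cite{OD}: $\Inf_h(\mathsf Nf)$ is convex in $f$, and $\sum_h\Inf_h(\mathsf Nf)\le m^4$.

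\begin{definition}
A \emph{query} is a pair $(S,y)$ with $S\subseteq[m]$ and $y\in S^R$. A \emph{test} specifies, for each $R$, a finite rational distribution over speeds $s_1,\dots,s_m\ge1$ together with a list of at most $m^2$ queries.

A \emph{strategy} $F$ treats the queries as jobs of size one, and independently sends each query $(S,y)$ to machine $i\in[m]$ with probability $F_{S,i}(y)$. Its \emph{cost} is the expected makespan. It is \emph{$\theta$-regular} if every $F_{S,i}$ is. The $h$-th \emph{dictator} is the strategy that sends $(S,y)$ to $y_h$.
\end{definition}

\begin{theorem}\label{th:reduction}
Fix $m$ and a test. Suppose that there are $c_0,c_1,\theta>0$ such that, for every $R$, all dictators cost at most $c_0$ and all $\theta$-regular strategies cost at least $c_1$. Then the threshold on related machines is at least $c_1/c_0$, unless Unique Games is in $RP$. If the test uses only unit speeds, the same holds on identical machines.
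\end{theorem}

\begin{proof}
Given an instance of Unique Games, create a job $(v,S,y)$ for every $v\in V$ and every query $(S,y)$. Algorithm~\ref{alg:state} draws a random state, which we may scale by $m^{-2}$ to bring it into $[0,1]$. Let $\overline C(\sigma)$ be the expected makespan of $\sigma$ before scaling. Since $m$ and $R$ are constants, $\overline C(\sigma)$ can be computed in polynomial time.

\begin{algorithm}[ht]
\caption{Drawing a state}\label{alg:state}
Draw $u\in U$ with probability proportional to its degree. Give every job size $0$\;
Draw speeds and queries from the test\;
\For{each query $(S,y)$}{
Draw a uniform edge $e=(u,v)$ at $u$, and add $1$ to the size of job $(v,S,y\circ\pi_e)$\;
}
\end{algorithm}

Suppose that $\Lambda$ satisfies a $1-\zeta$ fraction of the edges, and let $\sigma(v,S,y)=y_{\Lambda(v)}$. With probability at least $1-m^2\zeta$, all the sampled edges are satisfied, and then $\sigma$ acts as dictator $\Lambda(u)$. The makespan never exceeds $m^2$, so $\overline C(\sigma)\le c_0+m^4\zeta$.

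Now suppose that the value is at most $\zeta$, and let $\sigma$ be any schedule. Put
\[
f^v_{S,i}(y)=\one[\sigma(v,S,y)=i],\qquad F^u_{S,i}(y)=\E_{e=(u,v)}\,f^v_{S,i}(y\circ\pi_e).
\]
Then $\overline C(\sigma)$ is the mean over $u$ of the cost of $F^u$. Let $\varphi$ be the probability that $F^u$ is not $\theta$-regular. Label each such $u$ by an $h$ with $\Inf_h(\mathsf NF^u_{S,i})>\theta$ for some $S,i$.

For $v\in V$, list the $h$ with $\Inf_h(\mathsf Nf^v_{S,i})\ge\theta/2$ for some $S,i$. The list has at most $2^{m+1}m^5/\theta$ entries. By convexity, at least a $\theta/2$ fraction of the edges at a labeled $u$ have $\pi_e^{-1}(\Lambda(u))$ in the list of $v$. Labeling each $v$ at random from its list gives $\varphi\theta^2/(2^{m+2}m^5)\le\zeta$. Also $\overline C(\sigma)\ge(1-\varphi)c_1$.

Let $\alpha<c_1/c_0$. For small enough $\zeta$, independent of $R$, we obtain rational constants with $\alpha c_0'<c_1'$ such that $\min\overline C\le c_0'$ in the first case and $\min\overline C\ge c_1'$ in the second.

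We conclude as in~\cite{BCET}. Feed independent states to a learner with vanishing $\alpha$-regret, and accept if $\overline C(\sigma^t)<c_1'$ for some $t\le T$. In the second case we never accept. In the first, $\sigma^t$ is independent of $p^t$, so for a polynomially large $T$,
\[
\E\Big[\frac1T\sum_{t=1}^T\overline C(\sigma^t)\Big]\le\frac{\alpha c_0'+c_1'}{2}<c_1'.
\]
By Markov's inequality, we accept with constant positive probability.
\end{proof}

To analyze regular strategies, we use the following consequence of Mossel's theorem (see Appendix~\ref{app:gauss} for the proof). The \emph{maximal correlation} of two random variables is the largest correlation between a function of the first and a function of the second.

\begin{lemma}\label{lem:gauss}
Fix $m\ge2$ and a pair of finitely valued random variables with maximal correlation at most $\rho\le1/2$, the first of which is uniform on $S\subseteq[m]$. There is $\theta>0$ such that the following holds for every $R$. Let $(y_h,z_h)_{h\le R}$ be independent copies of the pair. Let $f=f(y)$ and $g=g(z)$ take values in $[0,1]$, where $f$ is $\theta$-regular with mean $\mu$. Then:
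\begin{enumerate}
\item[(a)] $\E[fg]\ge(1-16\rho\ln m)\,\mu\,\E[g]-4m^{-4}$.
\item[(b)] If $0<\epsilon<1/4$, $\rho^2\le\epsilon/2$ and $\E[g]\ge\epsilon$, then $\E[fg]\ge c_\epsilon\,\mu^{1+(1+\epsilon)\rho^2}-2m^{-4}$, where $c_\epsilon>0$ depends only on $\epsilon$.
\end{enumerate}
\end{lemma}

For a given $m$, each proof below applies the lemma to finitely many pairs. We take $\theta$ to be the smallest of the resulting values.

\subsection{Related machines with changing speeds}

\begin{theorem}\label{th:related}
Unless Unique Games is in $RP$, the threshold on related machines is at least $(1-o(1))\,m/L$. This holds even if only two speed values occur.
\end{theorem}

\begin{proof}
Fix a rational $\epsilon\in(0,1/4)$, let $m$ be large, and put
\[
r=\lceil(1+2\epsilon)L\rceil,\qquad k=\lceil(1-3\epsilon)m\rceil .
\]
The $o(1)$ terms below may depend on $\epsilon$, but not on $R$ or on the strategy. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

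Define a random pair $(I,S)$ of disjoint sets by placing each machine independently in $I$ with probability $\epsilon$, in $S$ with probability $1-2\epsilon$, and in neither with probability $\epsilon$. The test is Algorithm~\ref{alg:test}, where each draw uses fresh randomness.

\begin{algorithm}[ht]
\caption{The test for related machines}\label{alg:test}
Draw $I$. The machines in $I$ are \emph{slow} and have speed $1$. The others have speed $m^3$\;
Draw $z\in\{0,1\}^R$ with independent coordinates of mean $r/k$\;
\For{$i\in I$}{
Split $z=z^{i,1}+\dots+z^{i,r}$, giving each $1$ of $z$ to a uniformly random part\;
\For{$a=1,\dots,r$}{
Draw $S$ from its conditional law given $I$\;
If $|S+i|\ge k$, make the query $(S+i,y)$. Here, independently for each $h$, $y_h=i$ with probability $z^{i,a}_h\,k/|S+i|$, and otherwise $y_h$ is uniform in $S$\;
}}
\end{algorithm}

We say that these queries \emph{belong to} $i$. The coordinates of $z^{i,a}$ have mean $1/k$. Hence, given $I$ and $S$, the string $y$ is uniform in $(S+i)^R$.

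Dictator $h$ sends a query to a slow machine $i$ only if the query belongs to $i$ and $z^{i,a}_h=1$. So every slow machine has load at most $z_h$, and the cost is at most $r/k+r/m^2$. We show that every $\theta$-regular strategy costs at least $1-3\epsilon$. Theorem~\ref{th:reduction} then gives the lower bound $(1-o(1))\frac{(1-3\epsilon)^2}{1+2\epsilon}\cdot\frac mL$, and $\epsilon$ is arbitrary.

Suppose that a $\theta$-regular strategy $F$ costs less than $1-3\epsilon$. Let $\mu_{S,i}$ be the mean of $F_{S,i}$ if $|S|\ge k$, and $0$ otherwise. Let $N_i$ count the queries that belong to $i$ and are sent to $i$. The makespan is at least $\max_iN_i$. With $\epsilon'=\epsilon/(1-2\epsilon)$, conditioning on the machines other than $i$ shows that, for every function $\Psi$,
\begin{equation}\label{eq:switch}
\E\big[\one_{i\in I}\,\Psi(I,S+i)\big]=\epsilon'\,\E\big[\one_{i\in S}\,\Psi(I+i,S)\big].
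\end{equation}

\paragraph{Step 1: the strategy spreads its queries and keeps them in their sets.}
Put $\phi_i(S)=\one_{i\in S}\,\mu_{S,i}$ and $\omega_i=\E\phi_i(S)$. Note that $\sum_i\phi_i\le1$. We claim that
\begin{equation}\label{eq:omega}
\max_i\omega_i\le\frac1{\epsilon r}\qquad\text{and}\qquad\sum_i\omega_i=1-o(1).
\end{equation}
By~\eqref{eq:switch}, $r\epsilon'\omega_i=\E N_i<1$, which proves the first part. Again by~\eqref{eq:switch}, the expected number of queries sent to a slow machine to which they do not belong is
\[
r\sum_i\E\Big[\one_{i\in I}\sum_{i'\in I-i}\mu_{S+i,i'}\Big]
=r\epsilon'\,\E\Big[|S|\sum_{i'\in I}\mu_{S,i'}\Big]
\ge\frac{r\epsilon k}{2}\,\E\sum_{i'\notin S}\mu_{S,i'} .
\]
The inequality holds because, given $S$, each machine outside $S$ is slow with probability $1/2$. The left side is at most $m$ times the cost, so $\E\sum_{i'\notin S}\mu_{S,i'}=o(1)$. Since $|S|\ge k$ with probability $1-o(1)$, the second part follows.

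\paragraph{Step 2: the strategy cannot avoid a typical slow set.}
For $i\in I$, let $\nu_i=\E[\mu_{S+i,i}\mid I]$, and let $w(I)=\sum_{i\in I}\nu_i$. Let $\psi(I)$ be the indicator of $w(I)\le\epsilon/2$. We claim that $\E\psi=o(1)$.

Write $D_i\psi(I)=\psi(I+i)-\psi(I-i)$. By~\eqref{eq:switch},
\begin{equation}\label{eq:psi}
\frac{\E[\psi w]}{\epsilon'}=\sum_i\E[\phi_i(S)\psi(I+i)]
=\E\Big[\psi(I)\sum_i\phi_i(S)\Big]+\sum_i\E[\phi_i(S)D_i\psi(I)].
\end{equation}
The left side is at most $\frac12\E\psi$. By~\eqref{eq:omega}, the first term on the right is at least $\E\psi-o(1)$. It remains to show that the last sum is $o(1)$.

The bits $\one_{i\in I}$ and $\one_{i\in S}$ have correlation $-\varrho$, where $\varrho^2=(1-2\epsilon)/(2-2\epsilon)$. Expand functions of $I$ and of $S$ in the orthonormal Fourier bases of their biased cubes. By Cauchy--Schwarz,
\[
\Big|\sum_i\E[\phi_i(S)D_i\psi(I)]\Big|^2
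\le\Big(\sum_{i,A}\varrho^{|A|}\widehat{\phi_i}(A)^2\Big)\Big(\sum_{i,A}\varrho^{|A|}\widehat{D_i\psi}(A)^2\Big).
\]
The second factor equals $\frac1{\epsilon(1-\epsilon)}\sum_A|A|\varrho^{|A|-1}\widehat\psi(A)^2$, which is bounded in terms of $\epsilon$ alone.

For the first factor, we use hypercontractivity on the biased cube~\cite[Chapter 10]{OD}. It gives a $q\in(1,2)$, depending only on $\epsilon$, such that $\sum_A\varrho^{|A|}\widehat\phi(A)^2\le\|\phi\|_q^2$ for all $\phi$. As $0\le\phi_i\le1$, the first factor is at most $\sum_i\omega_i^{2/q}\le(\epsilon r)^{1-2/q}=o(1)$. The claim follows.

\paragraph{Step 3: some slow machine receives a query.}
Condition on a set $I$ with $w(I)>\epsilon/2$. We show that the conditional cost is at least $1-2\epsilon$. Together with Step 2, this contradicts the choice of $F$.

Since $\E N_i=r\nu_i$, we may assume that $\nu_i\le1/r$ for all $i\in I$. It suffices to rule out that all the $N_i$ vanish with probability more than $2\epsilon$. If they did, the set
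\[
B=\{z:\ \Prob[N_i=0\text{ for all }i\mid z]\ge\epsilon\}
\]
would have probability at least $\epsilon$. Given $z$, the $N_i$ are independent. So $\sum_i\Prob[N_i>0\mid z]\le\ln(1/\epsilon)$ for $z\in B$, and
\begin{equation}\label{eq:few}
\sum_{i\in I}\Prob[N_i>0,\ z\in B]\le\ln(1/\epsilon).
\end{equation}
Let $J=\{i\in I:\nu_i\ge\epsilon/(4m)\}$, so that $\sum_{i\in J}\nu_i\ge\epsilon/4$. We estimate two moments of $N_i$ for $i\in J$.

For the first moment, fix a query belonging to $i$ and condition on its set $S'=S+i$. The pairs $(y_h,z_h)$ are independent and identically distributed. Since $\E[z_h\mid y_h]$ depends only on whether $y_h=i$, their maximal correlation is the correlation between the nested events $\{y_h=i\}\subseteq\{z_h=1\}$. Its square is at most the ratio of their probabilities, which is $k/(r|S'|)\le1/r$.

Put $\delta=(1+\epsilon)/r$. Apply Lemma~\ref{lem:gauss}(b) to $F_{S',i}$ and $\one_B$, and average over $S'$ using Jensen's inequality. This gives
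\[
A_i:=\E[N_i\one_B]\ge r\big(c_\epsilon\nu_i^{1+\delta}-2m^{-4}\big)\ge\tfrac12c_\epsilon\,r\,\nu_i^{1+\delta}.
\]

For the second moment, let $f(z^{i,a})$ be the probability, given $z^{i,a}$, that the $a$-th query of $i$ is made and is sent to $i$. Its mean is $\nu_i$. For $a\ne a'$, the bits $z^{i,a}_h$ and $z^{i,a'}_h$ have mean $1/k$ and are never both $1$, so their correlation is $-1/(k-1)$. Hence
\[
\E\big[f(z^{i,a})f(z^{i,a'})\big]=\sum_A\Big(\frac{-1}{k-1}\Big)^{|A|}\widehat f(A)^2\le\nu_i^2+\frac{\nu_i}{(k-1)^2}\le2\nu_i^2 .
\]
The queries are independent given the split of $z$, so $\E[N_i(N_i-1)]\le2r^2\nu_i^2$. By Cauchy--Schwarz,
\[
\Prob[N_i>0,\ z\in B]\ge\frac{A_i^2}{A_i+2r^2\nu_i^2}
\ge\nu_i\cdot\min\Big\{\frac{c_\epsilon}4\,r\nu_i^{\delta},\ \frac{c_\epsilon^2}{16}\,\nu_i^{2\delta-1}\Big\}.
\]
Both terms of the minimum tend to infinity, uniformly over $i\in J$. Indeed, $\nu_i^{2\delta-1}\ge r^{1-2\delta}$, and
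\[
\ln(r\nu_i^\delta)\ge\ln r-\frac{(1+\epsilon)\ln(4m/\epsilon)}{(1+2\epsilon)L}
=\Big(\frac{\epsilon}{1+2\epsilon}-o(1)\Big)\ln\ln m .
\]
Summing over $J$ contradicts~\eqref{eq:few} for large $m$.
\end{proof}

\subsection{Identical machines}

\begin{theorem}\label{th:identical}
Unless Unique Games is in $RP$, the threshold on identical machines is at least $\big(1-O(\ln m/\sqrt m)\big)\,b_m=b_m-o(1)$.
\end{theorem}

\begin{proof}
Let $k=m-\lceil\sqrt m\rceil$. The test makes $k$ queries $([m],y^1),\dots,([m],y^k)$. Independently for each $h$, the tuple $(y^1_h,\dots,y^k_h)$ is a uniformly random sequence of distinct machines. Every dictator has cost $1$.

We first bound the maximal correlation between $y^j_h$ and $(y^1_h,\dots,y^{j-1}_h)$. If $\phi:[m]\to\mathbb R$ has mean $0$ and variance $1$, then the conditional mean of $\phi(y^j_h)$ is $-\sum_{l<j}\phi(y^l_h)/(m-j+1)$. Its variance is $\frac{j-1}{(m-1)(m-j+1)}$. So the maximal correlation is at most $\rho_j=(m-j+1)^{-1/2}\le m^{-1/4}$. Put $\delta_j=16\rho_j\ln m$, which is at most $1/2$ for large $m$.

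Let $F$ be $\theta$-regular, and let $Y_j$ be the machine that receives query $j$. The $Y_j$ are exchangeable, with a common law $\mu$. Let $Y'_1,\dots,Y'_k$ be fresh independent samples from $\mu$. Write $M$ for the largest multiplicity of an entry in a sequence, and put
\[
H_j=\E\,M(Y_1,\dots,Y_j,Y'_{j+1},\dots,Y'_k).
\]
The cost of $F$ is $H_k$. We compare it with $H_0$ one position at a time.

Call a position \emph{critical} if deleting it lowers $M$. Let $a$ and $a'$ be the probabilities that position $j$ is critical in the sequences defining $H_j$ and $H_{j-1}$, respectively. These sequences agree elsewhere, so $H_{j-1}-H_j=a'-a$. Let $D_i$ indicate that machine $i$ has maximum multiplicity among the other positions. Then
\[
a=\sum_i\E[\one_{Y_j=i}D_i],\qquad a'=\sum_i\mu_i\,\E D_i .
\]
Apply Lemma~\ref{lem:gauss}(a) to $F_{[m],i}(y^j)$ and $\E[D_i\mid y^1,\dots,y^{j-1}]$, and sum over $i$. We get $a\ge(1-\delta_j)a'-4m^{-3}$, and therefore
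\[
a'-a\le2\delta_ja+8m^{-3}.
\]

A sequence has at most $M$ critical positions. By exchangeability, $ja\le H_j$ and $(k-j+1)a'\le H_{j-1}$. If $a\le a'$, then $H_j\le H_{j-1}$, and these two bounds give $a\le2H_{j-1}/k$. If $a>a'$, then $H_j>H_{j-1}$. Since $H_{j-1}\ge1$, in both cases
\[
H_j\ge\Big(1-\frac{4\delta_j}{k}-8m^{-3}\Big)H_{j-1}.
\]
As $\sum_j\rho_j\le2\sqrt m$, we obtain $H_k\ge(1-O(\ln m/\sqrt m))H_0$. Finally, $H_0\ge(k/m)\,b_m$ for every $\mu$ (see Appendix~\ref{app:bins}). Theorem~\ref{th:reduction} completes the proof.
\end{proof}

\section{Matching upper bounds with Gradient Descent}\label{sec:alg}

We use the standard guarantee for Online Gradient Descent (OGD)~\cite{Zinkevich,Hazan}. On a convex set of diameter at most $D$, with convex losses whose subgradients have norm at most $K$, the step sizes $D/(K\sqrt t)$ give regret at most $\frac32DK\sqrt T$. This holds for every sequence of losses, so a loss may depend on the current point.

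\subsection{Unrelated machines}

For vertex cover, \cite{BCET} runs OGD on a linear relaxation. The analogue here takes a probability vector $(x_{ij})_i$ for each job $j$, with loss
\begin{equation}\label{eq:lp}
\max\Big\{\max_i\sum_jp_{ij}x_{ij},\ \max_j\sum_ip_{ij}x_{ij}\Big\}.
\end{equation}
This relaxation has a gap of at least $m/2$. To see this, take $n=m$ and let $p$ be a random permutation matrix. The point $x\equiv1/m$ has loss $1/m$. For any schedule, the total load has mean $1$ and second moment at most $2$, so the expected makespan is at least $1/2$.

We therefore also learn the correlations between assignments. Index matrices by the \emph{pairs} $e=(i,j)$. Let $\cQ$ be the set of positive semidefinite matrices $G$ such that, with $x_e=G_{ee}$,
\[
\sum_ix_{ij}=1\ \text{ for all }j,\qquad G_{(i,j),(i',j)}=0\ \text{ for }i\ne i',\qquad G_{ef}\le x_e\ \text{ for all }e,f.
\]
A schedule $\sigma$ with indicator vector $\chi$ gives the point $G^\sigma=\chi\chi^{\top}\in\cQ$. Every matrix in $\cQ$ has trace $n$, so $\cQ$ has diameter at most $2n$ in the Frobenius norm.

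Fix a rational $\eta\in(0,1/20]$ and assume that $m$ is large in terms of $\eta$.

\paragraph{The rounding.}
Given $G\in\cQ$, write $G_{ef}=\langle v_e,v_f\rangle$, and put $\kappa=2\ln L/\eta$.
\begin{enumerate}
\item A job $j$ is \emph{settled} if $x_{ij}\ge L/(\eta m)$ for some $i$. Send it to such a machine.
\item A pair $e$ of an unsettled job is \emph{active} if $x_e\ge(1-\eta)/m$. Draw one standard Gaussian vector $g$, and let $\gamma_e=\langle g,v_e\rangle/\sqrt{x_e}$. An active pair \emph{fires} if $\gamma_e\ge\tau_e$, where $\tail(\tau_e)=\kappa x_e$.
\item Send each unsettled job $j$ to the first machine $i$ for which $(i,j)$ fires. If there is none, draw its machine from $(x_{ij})_i$ with fresh randomness.
\end{enumerate}
Active pairs have $\kappa x_e\le m^{-1+o(1)}$. So $\tau_e$ is well defined, and
\[
\tau_e\ge\tau:=\sqrt{(2-\eta/4)\ln m}.
\]
Let $\cA$ be the set of active pairs, and $\cA_i$ the set of those on machine $i$.

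\paragraph{The linear losses.}
The rounding does not use $p$. Once $p$ is revealed, we build a linear function that lies below the makespan at every schedule, and whose value at $G$ accounts for the cost of the rounding.

For $e\in\cA_i$, define its \emph{cluster} and the weight of that cluster by
\[
B_e=\{f\in\cA_i:\ G_{ef}\ge(1-\eta)x_e\},\qquad P_e=\sum_{f\in B_e}p_f .
\]
A cluster plays the role of one large job. For $\beta>0$, let $\cA(\beta)=\{e\in\cA:P_e\ge\beta\}$. If this set is non-empty, let $w$ be a probability vector on it that minimizes $\|\sum_ew_ev_e/x_e\|^2$, and let $q(\beta)$ be the minimum. With $s=(1-\eta)/\max\{q(\beta),1\}$, define the linear functions
\begin{align*}
\ell_\beta(H)&=\beta\Big(2s\sum_{e\in\cA(\beta)}\frac{w_e}{x_e}\sum_{f\in B_e}\frac{p_f}{P_e}H_{ef}
-s^2\sum_{e,f\in\cA(\beta)}\frac{w_ew_f}{x_ex_f}H_{ef}\Big),\\
\mathrm{load}_i(H)&=\sum_jp_{ij}H_{(i,j),(i,j)} .
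\end{align*}
The \emph{candidates} are the $m$ functions $\mathrm{load}_i$ and the functions $\ell_\beta$ for which $\beta$ is one of the positive numbers $P_e$. Let $\ell_{G,p}$ be a candidate with the largest value at $G$.

\begin{lemma}\label{lem:below}
Every candidate $\ell$ has gradient norm at most $8nm^2$ and satisfies $\ell(G^\sigma)\le C(\sigma,p)$ for all $\sigma$. Moreover, $\ell_\beta(G)\ge(1-\eta)^2\beta/\max\{q(\beta),1\}$.
\end{lemma}

\begin{proof}
The claims on $\mathrm{load}_i$ are immediate. For $\ell_\beta$ we have $\beta\le n$, $s\le1$ and $1/x_e\le2m$. So its coefficients have absolute sum at most $n(4m+4m^2)\le8nm^2$.

Fix $\sigma$, with indicator vector $\chi$ and makespan $C$. For $e\in\cA(\beta)$, the cluster $B_e$ lies on one machine, so
\[
\sum_{f\in B_e}\frac{p_f}{P_e}\chi_f\le\min\{1,C/\beta\}\le\sqrt{C/\beta}.
\]
With $Z=s\sum_ew_e\chi_e/x_e$, we get $\ell_\beta(G^\sigma)\le\beta\big(2Z\sqrt{C/\beta}-Z^2\big)\le C$.

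Finally, the definition of $B_e$ gives $\ell_\beta(G)\ge\beta\big(2s(1-\eta)-s^2q(\beta)\big)$. Substituting $s$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:round}
For every $G\in\cQ$ and every state $p$, the rounded schedule $\sigma$ satisfies
\[
\E\,C(\sigma,p)\le(1+12\eta)\,\frac mL\,\ell_{G,p}(G).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\ell_{G,p}(G)$ and $W=\lambda m/L$. If $\lambda=0$, then $p_e=0$ whenever $x_e>0$, and the makespan is $0$. So let $\lambda>0$. The $o(\cdot)$ terms below depend only on $\eta$ and $m$. For each machine $i$,
\begin{equation}\label{eq:load}
\sum_jp_{ij}x_{ij}\le\lambda,\qquad\text{and hence}\qquad\sum_{e\in\cA_i}p_e\le2m\lambda .
\end{equation}
For each $\beta>0$ with $\cA(\beta)\ne\emptyset$,
\begin{equation}\label{eq:q}
\max\{q(\beta),1\}\ge(1-\eta)^2\beta/\lambda .
\end{equation}
This follows from Lemma~\ref{lem:below} after raising $\beta$ to the nearest value $P_e$, which does not change $\cA(\beta)$.

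\paragraph{Step 1: jobs not placed by firing.}
By~\eqref{eq:load}, the settled jobs put load at most $\eta W$ on each machine. The active pairs of an unsettled job have total $x$-mass at least $\eta$. Their vectors are orthogonal, so they fire independently. Thus none of them fires with probability at most $e^{-\kappa\eta}=L^{-2}$. The jobs for which this happens have expected total load at most $m\lambda L^{-2}=o(W)$.

Let $X_e$ indicate that $e$ fires. For $S\subseteq\cA$, put $M(S)=\max_i\sum_{e\in S\cap\cA_i}p_eX_e$. We have shown that
\begin{equation}\label{eq:step1}
\E\,C(\sigma,p)\le(\eta+o(1))W+\E M(\cA).
\end{equation}

\paragraph{Step 2: a machine receives essentially one cluster.}
Let $e,f\in\cA_i$ with $f\notin B_e$. Then $G_{ef}<(1-\eta)x_e$ and $G_{ef}\le x_f$. So $\gamma_e$ and $\gamma_f$ have correlation at most $\sqrt{1-\eta}\le1-\eta/2$, and their sum has variance at most $4-\eta$. Hence
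\[
\E[X_eX_f]\le\exp\Big(-\frac{2\tau^2}{4-\eta}\Big)\le m^{-1-\eta/8}.
\]
Define
\[
\Delta=\sum_i\sum_{e\in\cA_i}\sum_{f\in\cA_i\setminus B_e}p_ep_fX_eX_f .
\]
By~\eqref{eq:load}, $\E\Delta\le(2m\lambda)^2m^{-\eta/8}$, so $\E\sqrt\Delta=o(W)$.

Suppose that $P_e\le\beta$ for all $e\in S$. Then $Y=\sum_{e\in S\cap\cA_i}p_eX_e$ satisfies $Y^2\le\beta Y+\Delta$, as one sees by splitting the terms of $Y^2$ according to whether $f\in B_e$. Therefore
\begin{equation}\label{eq:small}
M(S)\le\beta+\sqrt\Delta .
\end{equation}

\paragraph{Step 3: heavy clusters fire mostly inside one rare event.}
For $a\ge1$, put $\beta_a=a^2(1-\eta)^{-4}W$. We claim that for $0<b<a$ there is an event $\mathcal E$ with
\begin{equation}\label{eq:large}
\Prob[\mathcal E]\le L^{-b^2}\qquad\text{and}\qquad
\E\big[M(\cA(\beta_a))\,\one_{\mathcal E^c}\big]\le\kappa\,L^{1-(a-b)^2}\,W .
\end{equation}
We may assume that $\cA(\beta_a)\ne\emptyset$. The right side of~\eqref{eq:q} is then $a^2(1-\eta)^{-2}m/L>1$, so $q=q(\beta_a)$ is at least this large.

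The vector $y=\sum_ew_ev_e/x_e$ has minimum norm in the convex hull of the $v_e/x_e$. Hence $\langle y,v_e/x_e\rangle\ge\|y\|^2=q$ for all $e\in\cA(\beta_a)$. The standard Gaussian $\gamma=\langle g,y\rangle/\sqrt q$ thus has correlation at least
\[
\sqrt{qx_e}\ge\frac{a}{\sqrt{(1-\eta)L}}
\]
with each such $\gamma_e$. Let $\mathcal E$ be the event $\gamma>b\sqrt{2\ln L}$. Its probability is at most $L^{-b^2}$.

Given any value $\gamma_e\ge\tau_e$, the variable $\gamma$ is Gaussian with variance at most $1$ and mean at least
\[
\frac{a\tau}{\sqrt{(1-\eta)L}}\ge a\sqrt{\frac{2\ln m}{L}}=a\sqrt{2\ln\ln m}\ge a\sqrt{2\ln L}.
\]
So $\E[X_e\one_{\mathcal E^c}]\le\kappa x_eL^{-(a-b)^2}$. Multiply by $p_e$ and sum, using $\sum_ep_ex_e\le m\lambda=LW$. This proves~\eqref{eq:large}.

\paragraph{Step 4: conclusion.}
Split $\cA$ into
\[
S_1=\cA\setminus\cA(\beta_{1+2\eta}),\qquad S_2=\cA(\beta_{1+2\eta})\setminus\cA(\beta_4),\qquad S_3=\cA(\beta_4).
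\]
By~\eqref{eq:small}, $\E M(S_1)\le\beta_{1+2\eta}+o(W)$. For $S_2$, apply~\eqref{eq:large} with $a=1+2\eta$ and $b=\eta$, and use~\eqref{eq:small} on $\mathcal E$:
\[
\E M(S_2)\le\beta_4L^{-\eta^2}+\E\sqrt\Delta+\kappa L^{1-(1+\eta)^2}W=o(W).
\]
For $S_3$, apply~\eqref{eq:large} with $a=4$ and $b=2$, and use~\eqref{eq:load} on $\mathcal E$:
\[
\E M(S_3)\le2m\lambda L^{-4}+\kappa L^{-3}W=o(W).
\]
With~\eqref{eq:step1}, the expected makespan is at most $\big(\eta+(1+2\eta)^2(1-\eta)^{-4}+o(1)\big)W\le(1+12\eta)W$.
\end{proof}

\begin{algorithm}[ht]
\caption{Semidefinite OGD for unrelated machines}\label{alg:sdp}
Let $G^1$ be the identity matrix divided by $m$\;
\For{$t=1,2,\dots$}{
Round $G^t$ to a schedule $\sigma^t$ and play it\;
Observe $p^t$ and compute $\ell^t=\ell_{G^t,p^t}$\;
Let $G^{t+1}$ be the Euclidean projection of $G^t-\nabla\ell^t/(4m^2\sqrt t)$ onto $\cQ$\;
}
\end{algorithm}

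\begin{theorem}\label{th:sdp}
For every rational $\eta\in(0,1/20]$ and all large enough $m$, Algorithm~\ref{alg:sdp} can be implemented in polynomial time and achieves
\[
\E\sum_{t=1}^TC(\sigma^t,p^t)\le(1+12\eta)\,\frac mL\,\min_\sigma\sum_{t=1}^TC(\sigma,p^t)+\mathrm{poly}(n,m)\sqrt T .
\]
\end{theorem}

\begin{proof}
Let $\alpha=(1+12\eta)m/L$ and fix $\sigma$. Applying in turn Lemma~\ref{lem:round}, the OGD guarantee and Lemma~\ref{lem:below}, we get
\begin{align*}
\E\sum_tC(\sigma^t,p^t)\le\alpha\sum_t\ell^t(G^t)
&\le\alpha\sum_t\ell^t(G^\sigma)+24\alpha n^2m^2\sqrt T\\
&\le\alpha\sum_tC(\sigma,p^t)+24\alpha n^2m^2\sqrt T .
\end{align*}

Each vector $w$ solves a convex quadratic program with rational data, so it can be computed exactly in polynomial time~\cite{KTK}. Within its affine hull, $\cQ$ contains a ball of inverse polynomial radius around $G^1$. We can therefore compute a rational point of $\cQ$ within distance $t^{-2}$ of the projection, with bit length polynomial in $n$, $m$ and $\log t$~\cite{GLS}. The rounding can likewise be sampled within total variation distance $t^{-2}$. Over all rounds, these errors add only $\mathrm{poly}(n,m)$ to the bound.
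\end{proof}

Related machines are a special case of unrelated machines. So Theorems~\ref{th:related} and~\ref{th:sdp} prove Theorem~\ref{th:main}(i).

\subsection{Ranked and identical machines}

The remaining upper bounds follow from classical arguments.

\begin{theorem}\label{th:ranked}
The threshold is at most $(1+o(1))L$ on ranked machines, and at most $b_m$ on identical machines.
\end{theorem}

\begin{proof}
On ranked machines, run OGD with the loss~\eqref{eq:lp}. This loss is convex and equals the makespan at integral points. The regret is $O(\sqrt{n(n+m)T})$. To round a point $x$, put $\eta=1/\ln\ln m$. Each job $j$ independently draws $u_j$ uniformly from $(0,\eta)$. It then takes the first machine in its order at which the cumulative $x$-mass reaches $u_j$.

Let $\lambda$ be the loss of $x$ in the current state. As before, we may assume $\lambda>0$. Job $j$ takes machine $i$ with probability at most $x_{ij}/\eta$. If it can take $i$, then mass at least $1-\eta$ lies on $i$ and on later machines, so $p_{ij}\le\lambda/(1-\eta)$. In units of $\lambda/(1-\eta)$, each load $Y_i$ is thus a sum of independent variables in $[0,1]$, with total mean at most $1/\eta$. For $s>0$,
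\[
\E\max_iY_i\le\frac1s\ln\sum_i\E e^{sY_i}\le\frac{\ln m+e^s/\eta}{s}.
\]
Choosing $e^s=\eta^2\ln m$ shows that the expected makespan is at most $(1+o(1))L\lambda$.

On identical machines, assign the jobs independently and uniformly. Scale a state so that its optimal makespan is $1$. It then lies in the polytope $\{p\in[0,1]^n:\sum_jp_j\le m\}$. The expected makespan is convex in $p$, and every vertex of this polytope consists of at most $m$ unit jobs. So the expected makespan is at most $b_m$.
\end{proof}

Identical machines are ranked, and $b_m=(1+o(1))L$. So Theorems~\ref{th:identical} and~\ref{th:ranked} prove parts (ii) and (iii) of Theorem~\ref{th:main}. The results also apply offline (see Appendix~\ref{app:offline} for the proof).

\begin{corollary}\label{cor:offline}
In each of the four environments, the multi-instance version has a randomized polynomial time algorithm whose expected ratio is the one in Theorem~\ref{th:main}. Improving this ratio beyond the $o(1)$ term is Unique-Games-hard.
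\end{corollary}

\section{Conclusion}

For large $m$, the factor lost by efficient learning of schedules is about $\ln m/\ln\ln m$ when each job ranks the machines in a fixed order. It is about $m\ln\ln m/\ln m$ when the order can change. In the second regime, gradient descent attains the threshold on a semidefinite relaxation, whereas the natural linear relaxation has a gap of order $m$.

Our bounds are asymptotic, and the error terms in parts (i) and (iii) decay slowly. They do not determine the threshold for two or three machines. It would also be interesting to know the thresholds when the makespan is replaced by an $\ell_p$ norm of the loads.

\appendix

\section{Missing proofs in Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Define $t_a$ by $\tail(t_a)=a$. For standard Gaussians $g_1,g_2$ with correlation $\rho$, let
\[
\Gamma_\rho(a,b)=\Prob[g_1\ge t_a,\ g_2\le-t_b].
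\]

\begin{theorem}[{Mossel~\cite[Theorem 1.14 and Proposition 1.15]{Mossel}}]\label{th:mossel}
Fix a pair of finitely valued random variables with maximal correlation at most $\rho<1$, and fix $\xi>0$. There is $\theta>0$ such that, for any number of independent copies $(y_h,z_h)$ of the pair and any $[0,1]$-valued $f(y)$ and $g(z)$ with $\max_h\min\{\Inf_h(f),\Inf_h(g)\}\le\theta$,
\[
\E[fg]\ge\Gamma_\rho(\E f,\E g)-\xi .
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Apply Theorem~\ref{th:mossel} to $\mathsf Nf$ and $g$, with $\xi=m^{-4}$. Let $f_A$ and $g_A$ be the Efron--Stein components of $f$ and $g$. They satisfy $\E[f_Ag_{A'}]=0$ for $A\ne A'$, and $|\E[f_Ag_A]|\le\rho^{|A|}\|f_A\|_2\|g_A\|_2$~\cite[Section 2]{Mossel}. The operator $\mathsf N$ multiplies $f_A$ by $(1-m^{-4})^{|A|}$. Since $\rho\le1/2$,
\[
|\E[(f-\mathsf Nf)g]|\le m^{-4}\sum_A|A|\,2^{-|A|}\|f_A\|_2\|g_A\|_2\le m^{-4}.
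\]
Thus $\E[fg]\ge\Gamma_\rho(\mu,\E g)-2m^{-4}$, and it remains to estimate $\Gamma_\rho$.

(a) The density of $(g_1,g_2)$ relative to two independent Gaussians is
\[
(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}\Big).
\]
On the box $s^2,t^2\le8\ln m$, this is at least $e^{-16\rho\ln m}$. Two independent Gaussians leave the box with probability at most $2m^{-4}$. Hence $\Gamma_\rho(a,b)\ge(1-16\rho\ln m)ab-2m^{-4}$.

(b) We may assume $\mu>0$. The event $t_\mu\le g_1\le t_{\mu/2}$ has probability $\mu/2$. Since $\tail(t)\le\frac12e^{-t^2/2}$ for $t\ge0$, on this event $\rho g_1\le s:=\rho\sqrt{2\ln(1/\mu)}$. Therefore
\[
\Gamma_\rho(\mu,\E g)\ge\Gamma_\rho(\mu,\epsilon)\ge\frac\mu2\,\tail\Big(\frac{t_\epsilon+s}{\sqrt{1-\epsilon/2}}\Big).
\]
As a function of $s\ge0$, the last factor times $e^{(1+\epsilon)s^2/2}$ is continuous and positive. It tends to infinity because $1/(1-\epsilon/2)<1+\epsilon$. So it is at least some $2c_\epsilon>0$, which gives $\Gamma_\rho(\mu,\E g)\ge c_\epsilon\,\mu^{1+(1+\epsilon)\rho^2}$.
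\end{proof}

\subsection{The bound $H_0\ge(k/m)\,b_m$}\label{app:bins}

We first recall why the expected maximum load of $k$ independent balls is smallest when their law $\mu$ is uniform. Fix two bins. Condition on the loads of all other bins, and let $N$ balls remain. If the two bins have relative probabilities $p$ and $1-p$, then the larger of their loads equals $t\ge N/2$ with probability
\[
2^{N-1}\big(p^t(1-p)^{N-t}+p^{N-t}(1-p)^t\big)
\]
times the corresponding probability for $p=1/2$. This ratio is non-decreasing in $t$, so the larger load is stochastically smallest at $p=1/2$. Thus averaging two entries of $\mu$ never increases the expected maximum load. Repeatedly averaging the largest and smallest entries converges to the uniform law.

Now throw $m$ balls uniformly and keep $k$ of them at random. The fullest bin keeps a $k/m$ fraction of its balls in expectation, which proves the bound.

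\section{Proof of Corollary~\ref{cor:offline}}\label{app:offline}

The distribution in Theorem~\ref{th:reduction} has polynomial support. Multiply each state by its probability. The resulting multi-instance objective is exactly $\overline C$, so the gap proved there gives the hardness.

On identical machines, the random assignment already has ratio $b_m$. In the other environments, let $p^1,\dots,p^N$ be given, and put $U=\sum_j\min_i\sum_tp^t_{ij}$. The schedule $\sigma_0$ that attains these minima costs at most $U$, and $\mathrm{OPT}\ge U/m$. We may assume $U>0$.

Truncate all processing times at $U$. This preserves rankings and does not increase $\mathrm{OPT}$. Moreover, the truncated cost of a schedule is at least the smaller of $U$ and its true cost.

Run the learner for ranked or unrelated machines on independent uniform samples from the truncated states, scaled by $1/U$. If its factor is $\alpha$, a uniformly random iterate has expected truncated cost at most
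\[
\alpha\,\mathrm{OPT}+NU\,\mathrm{poly}(n,m)/\sqrt T .
\]
For a polynomially large $T$, this is at most $(\alpha+1/m)\,\mathrm{OPT}$. Output the better of this iterate and $\sigma_0$. \qed

\end{document}
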